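\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\emph{#1.} }{\hfill\rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\tV}{\widetilde{\mathbf{V}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Additive rank bounds for quantized tensor summation of long-range potentials on 3D lattices with defects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a quantized tensor train (QTT) approximation to a sum of long-range potentials on a finite 3D lattice, discretized on an $N\times N\times N$ grid aligned with the lattice vectors. It applies to a class of analytic kernels containing the Newton, Slater, Yukawa and Lennard-Jones potentials. If the tensor of charges has QTT rank $\chi$, the maximum-norm error $\eps$ is attained with rank $O(\chi+\lambda^3)$, where $\lambda=O(\log(N/\eps))$ for these potentials and bounded charges. For the Newton kernel the rank is $O(\chi+\lambda^2/\log^2(2+\lambda^2/\chi))$. Consider a crystal cut from any Bravais lattice by a fixed number of planes with bounded Miller indices, with $S$ point defects at grid nodes. Given the local data of the kernel, its potential on the whole grid is computed in $O((1+S)\lambda^6\log N)$ arithmetic operations. The assembled tensor summation of Khoromskaia and Khoromskij costs $O(NL)$, or $O(L\log N)$ in quantized form, already on the rectangular $L\times L\times L$ lattice. We also prove lower bounds for the Newton kernel, valid at high accuracy on sufficiently fine cubic grids. In this regime the rank estimate is sharp up to a constant, both in the worst case and for the perfect lattice, while a tetrahedral crystal requires Tucker and canonical ranks of at least $L/2$.
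\end{abstract}

\section{Introduction}\label{sec:intro}

Grid-based modeling of a finite crystal requires the potential of all its nuclei at all points of a fine grid. On an $L\times L\times L$ lattice, general-purpose algorithms of Ewald or fast multipole type \cite{Ewald,GR} process each of the $L^3$ charges. A faster method has to exploit the regularity of the crystal and to return the potential in compressed form.

Khoromskaia and Khoromskij introduced such a method in \cite{KK14} and extended it in \cite{KKdef}. By Theorem 3.1 in \cite{KKdef}, the sum over a rectangular lattice inherits the canonical or Tucker rank $R$ of a single kernel. On an $N\times N\times N$ grid it is computed in $O(RLN)$ operations with storage $O(RN)$. Quantization of the canonical vectors \cite{KK14} reduces the cost to $O(L\log N)$, up to rank factors, which is still linear in $L$. For $S$ unstructured defects the rank bound becomes $(S+1)R$, and for some non-rectangular geometries it acquires a factor $L$ or $L^2$. These ranks are then truncated, with an error estimate in terms of the discarded singular values but with no a priori bound on their decay.

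Later work has gone in several directions. The range-separated format \cite{BKK} compresses the long-range part of a general many-particle potential, and keeps the list of all particles for the short-range part. Buchheit, Ke{\ss}ler and Serkh \cite{BKS} evaluate power-law sums over corners and parallelepipeds of arbitrary lattices in a time independent of the number of particles, at one target point at a time. In the QTT format \cite{Kh11,Os10}, polylogarithmic rank bounds are known for functions with a point singularity \cite{MRS}, and Corona, Rahimian and Zorin \cite{CRZ} bound the ranks of translation-invariant integral operators. The QTT convolution \cite{Hack,KKT} has logarithmic cost in $N$ once both factors are compressed. The rank bound obtained along this route is the \emph{product} of the ranks of the charges and of the kernel.

In this paper we show that the product can be replaced by a \emph{sum}, and we give the cores of the resulting tensor explicitly (Theorem \ref{thm:main}). The kernel has to satisfy the analyticity condition (H) of \S\ref{ssec:kern}. The error is controlled a priori in the maximum norm, and no rank truncation is involved. For crystals with a fixed number of facets of bounded Miller indices, the cost is polylogarithmic in $L$, $N$ and $1/\eps$ and linear in the number of point defects (Theorem \ref{thm:facet}). Up to a constant factor, each defect adds one to the rank bound, rather than $R$. The rectangular lattice is a special case, so for these kernels the cost in Theorem 3.1 of \cite{KKdef} is improved exponentially in $L$.

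For the Newton kernel on the cubic lattice we prove converse estimates (Theorem \ref{thm:lower}). They require an accuracy that is polynomially small in the total charge, and at least polylogarithmically many grid points per unit cell. They hold for \emph{every} distribution of integer charges on the lattice sites, and show that both terms of the sum are necessary. In particular, they determine the order of the optimal QTT rank for the perfect lattice. They also show that the Tucker and canonical formats cannot reach polylogarithmic complexity at this accuracy, even for a tetrahedron.

The construction uses the splitting into near and far fields and the local expansions of the fast multipole method \cite{GR}. Their relation to QTT ranks of matrices appears in \cite{CRZ}, and QTT bases made of polynomials and a few exceptional blocks are used in \cite{KS,MRS,Lind}. Here the near field is stored through the interface vectors of the charge tensor, so that a step down the multipole tree becomes a linear map independent of the position in the tree. The description of facets adapts the classical recognition of linear inequalities by finite automata \cite{BC}; see \cite{RO,HH} for related tensor train constructions.

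In \S\ref{sec:prel} we fix the discretization and the class of kernels. The summation scheme is analyzed in \S\ref{sec:sum}. Defected and non-rectangular lattices, together with the lower bounds, are the subject of \S\ref{sec:def}. An estimate for sums of Newton kernels is proved in the Appendix.

\section{Quantized tensors and analytic potentials}\label{sec:prel}

We write $|x|$ for the maximum norm and $\|x\|$ for the Euclidean norm of a vector. Logarithms are to base $2$, and $I_t=\{0,\dots,2^t-1\}^3$.

\subsection{Grid-based representation of a lattice sum}\label{ssec:grid}

Let $B\in\R^{3\times3}$ be nonsingular. We consider $L^3$ unit cells of the lattice $B\Z^3$, each divided into $n^3$ grid cells. Here $L=2^\ell\ge2$ and $n$ are powers of two, and $N=nL=2^J$. The tensor $\bQ=[q(j)]_{j\in I_J}\ne0$ contains the charges at the grid nodes $Bj/n$, and
\[
Z=\sum_{j\in I_J}|q(j)|.
\]
The lattice sites correspond to $j=nk$, $k\in I_\ell$.

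Let $\mu$ be either the Lebesgue measure on $[0,1]^3$ (cell averages) or the unit mass at the center of this cube (collocation). Put $\overline f(x)=\int f(x+\xi)\,d\mu(\xi)$. For a kernel $p(\|x\|)$ the target tensor $\bV=[V(i)]_{i\in I_J}$ is
\begin{equation}\label{eq:V}
V(i)=\sum_{j\in I_J}q(j)\,\overline G(i-j),\qquad G(x)=p(\|Bx\|/n).
\end{equation}
Cell averages are used only for locally integrable kernels. For a cubic lattice they give the projected tensor of \cite{KKdef}, divided by the volume of a grid cell.

We use the QTT format with the level-wise ordering of digits from \cite{KS,MRS}. A representation of $\bQ$ has the form
\[
q(j)=A_J(\sigma_J)\cdots A_1(\sigma_1),\qquad j=\sum_{t=1}^J2^{t-1}\sigma_t,\quad\sigma_t\in\{0,1\}^3,
\]
with cores $A_t(\sigma)\in\R^{\chi_t\times\chi_{t-1}}$ and $\chi_0=\chi_J=1$. The set $2^tb+I_t$ is called the block $b$ of level $t$. Splitting off the last $t$ factors gives
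\[
q(2^tb+y)=\alpha_t(b)\beta_t(y),\qquad y\in I_t,
\]
with a row $\alpha_t(b)$ and a column $\beta_t(y)$ of length $\chi_t$. We set $\alpha_t(b)=0$ for $b\notin I_{J-t}$. Then, for all $b\in\Z^3$ and $y\in I_{t-1}$,
\begin{equation}\label{eq:ab}
\alpha_{t-1}(2b+\sigma)=\alpha_t(b)A_t(\sigma),\qquad
\beta_t(2^{t-1}\sigma+y)=A_t(\sigma)\beta_{t-1}(y).
\end{equation}
The matrix $[q(2^tb+y)]_{b,y}$ is the unfolding of level $t$. The maximal rank of these unfoldings, denoted by $\chi(\bQ)$, is the least possible value of $\max_t\chi_t$, see \cite{Os11}.

\subsection{Polynomial approximation for a general class of kernels}\label{ssec:kern}

We impose the following condition.
\begin{itemize}
\item[(H)] There are $\rho\in(0,1]$ and $M>0$ such that, for each real $x$ with $|x|\ge1$, the function $G$ extends holomorphically to the polydisc $\{\zeta\in\mathbb C^3:|\zeta-x|<\rho|x|\}$ and is bounded there by $M$.
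\end{itemize}
Given an order $m\ge1$, let $T_x(y)$ be the Taylor polynomial of $y\mapsto G(x+y)$ of total degree less than $m$.

\begin{lemma}\label{lem:taylor}
(a) The kernels $p(r)=r^{-a}e^{-cr}$, $a,c\ge0$, satisfy (H) with $\rho=(9\|B\|\|B^{-1}\|)^{-1}$ and $M=(2n\|B^{-1}\|)^a$.

(b) Assume (H). If $|x|\ge1$ and $|y|\le\theta\rho|x|$ with $0<\theta\le1/2$, then
\[
|G(x+y)-T_x(y)|\le2M\theta^m .
\]
\end{lemma}
\begin{proof}
(a) On the polydisc we have $\|B(\zeta-x)\|\le\|Bx\|/5$. Hence $(B\zeta)^T(B\zeta)=\|Bx\|^2(1+\vartheta)$ with $|\vartheta|<1/2$. The principal square root of this expression is holomorphic, has positive real part, and has modulus at least $\|Bx\|/2\ge(2\|B^{-1}\|)^{-1}$.

(b) The function $\zeta\mapsto G(x+\zeta y)$ is holomorphic and bounded by $M$ in the disc of radius $1/\theta$. Its $k$-th Taylor coefficient is thus at most $M\theta^k$ in modulus. Now sum over $k\ge m$.
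\end{proof}

Condition (H) is preserved by linear combinations. It therefore holds for the Newton, Slater, Yukawa, Lennard-Jones and dipole-dipole ($r^{-3}$) kernels.

For a general kernel let $\cP$ be the space of polynomials of total degree less than $m$, and put $\kappa=3$. For the Newton kernel let $\cP$ be its subspace of polynomials harmonic in the variable $Bx$, and put $\kappa=2$. In both cases $\dim\cP\le m^\kappa$, the space $\cP$ contains every $T_x$, and it is invariant under translations and under $f\mapsto\overline f$.

As coordinates in $\cP$ we use the coefficients of the monomials $x^\gamma$. In the harmonic case we keep only the $m^2$ coefficients with $\gamma_3\le1$. The Laplace equation determines the others by recursion in $\gamma_3$, at cost $O(m^3)$.

\section{QTT decomposition for lattice sum of potentials}\label{sec:sum}

For a tolerance $0<\eps\le MZ/2$ we put
\begin{equation}\label{eq:lambda}
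\lambda=\log\frac{2MZ}{\eps},\qquad
\Phi_\kappa(\chi,\lambda)=\chi+\left(\frac{\lambda}{\log(2+\lambda^\kappa/\chi)}\right)^{\kappa}\le\chi+\lambda^\kappa .
\end{equation}
For fixed $B$, bounded charges, $\eps\le1$ and the kernels listed above, $\lambda=O(\log(N/\eps))$.

We count operations in exact arithmetic. As in \cite{KKdef}, the reference data of a single kernel are regarded as given. Here they consist of the values $\overline G(e)$, $|e|\le w$, and of $O(w^3)$ polynomials $T_x$ per level, where $w=O(\sqrt\lambda)$ is chosen in the proof; see also Remark \ref{rem:data}.

\begin{theorem}\label{thm:main}
Assume (H). Let $\bQ$ be given in the QTT format with ranks at most $\chi$ and with at most $\nu$ nonzero entries per core, $\chi\le\nu\le8\chi^2$.

(A) There is a QTT tensor $\tV$ with $\|\bV-\tV\|_\infty\le\eps$ whose maximal rank satisfies
\[
r\le C\,\Phi_\kappa(\chi,\lambda).
\]

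(B) Its cores are computed in $O(\nu\lambda^6\log N)$ operations and need storage $O(r^2\log N)$.

All constants depend only on $\rho$.
\end{theorem}
\begin{proof}
Fix an integer $w\ge2/\rho$, and put
\[
m=\lceil\lambda/\log(\rho w)\rceil,\qquad W=\{e\in\Z^3:|e|\le w\}.
\]
The blocks $b+e$, $e\in W$, are called the neighbors of the block $b$ of the same level. Let $\mathcal F_{t,b}$ be the set of $j\in I_J$ that lie in no neighbor of the block $b$ of level $t$.

\emph{Step 1: the near field.} For $\sigma\in\{0,1\}^3$ and $e\in W$ write $\sigma+e=2e'+\tau$ with $\tau\in\{0,1\}^3$. Then $e'\in W$, and \eqref{eq:ab} gives
\begin{equation}\label{eq:near}
\alpha_{t-1}(2b+\sigma+e)=\alpha_t(b+e')A_t(\tau).
\end{equation}
In particular, every neighbor of a child of $b$ is a child of a neighbor of $b$. Consequently $\mathcal F_{t-1,2b+\sigma}$ is the disjoint union of $\mathcal F_{t,b}$ and of those blocks $2(b+e)+\tau$ of level $t-1$ in $I_J$ for which $(e,\tau)$ belongs to
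\[
\mathcal E_\sigma=\{(e,\tau)\in W\times\{0,1\}^3:\ |\sigma-2e-\tau|>w\}.
\]

\emph{Step 2: the far field.} For $0\le t<J$ and $f\in\Z^3$ with $w<|f|\le2w+1$, define the column of polynomials
\begin{equation}\label{eq:U}
U_{t,f}(x)=\sum_{y\in I_t}\beta_t(y)\,\overline{T_{2^tf}}(x-y)\in\cP^{\chi_t}.
\end{equation}
For $x,y\in I_t$ and $|\xi|\le1$ we have $|x-y+\xi|\le2^t$. Lemma \ref{lem:taylor}(b) applies with $\theta=1/(\rho w)$, and $2M\theta^m\le\eps/Z$. Hence, for every block $b'\in I_{J-t}$ and every $x\in I_t$,
\begin{equation}\label{eq:block}
\Big|\alpha_t(b')U_{t,f}(x)-\sum_{j\in2^tb'+I_t}q(j)\,\overline G\big(2^t(b'+f)+x-j\big)\Big|
\le\frac{\eps}{Z}\sum_{j\in2^tb'+I_t}|q(j)|.
\end{equation}
Starting from $\Lambda_{J,0}=0$, define $\Lambda_{t,b}\in\cP$ for $b\in I_{J-t}$ by
\begin{equation}\label{eq:far}
\Lambda_{t-1,2b+\sigma}(x)=\Lambda_{t,b}(x+2^{t-1}\sigma)
+\sum_{(e,\tau)\in\mathcal E_\sigma}\alpha_t(b+e)A_t(\tau)\,U_{t-1,\sigma-2e-\tau}(x).
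\end{equation}
The set $\mathcal F_{J,0}$ is empty. The disjoint union in Step 1 and \eqref{eq:block} therefore give, by descending induction on $t$,
\[
\Big|\Lambda_{t,b}(x)-\sum_{j\in\mathcal F_{t,b}}q(j)\,\overline G(2^tb+x-j)\Big|
\le\frac\eps Z\sum_{j\in\mathcal F_{t,b}}|q(j)|,\qquad x\in I_t .
\]
Since $\alpha_0(j)=q(j)$, the tensor
\begin{equation}\label{eq:out}
\widetilde V(i)=\Lambda_{0,i}(0)+\sum_{e\in W}\alpha_0(i+e)\,\overline G(-e)
\end{equation}
satisfies $\|\bV-\tV\|_\infty\le\eps$.

\emph{Step 3: the cores.} Collect the vectors $\alpha_t(b+e)$, $e\in W$, and the coordinates of $\Lambda_{t,b}$ into one row $\psi_t(b)$. The right-hand sides of \eqref{eq:near} and \eqref{eq:far} are linear in $\psi_t(b)$, with coefficients that do not depend on $b$. Thus they define matrices $\widetilde A_t(\sigma)$ such that
\[
\psi_{t-1}(2b+\sigma)=\psi_t(b)\widetilde A_t(\sigma).
\]
By \eqref{eq:out}, $\widetilde V(i)$ is the product of $\psi_0(i)$ with a fixed column. We absorb this column and the row $\psi_J(0)$ into the two outer cores. The result is a QTT representation of $\tV$ with ranks
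\begin{equation}\label{eq:rank}
r_t\le(2w+1)^3\chi_t+m^\kappa .
\end{equation}
Now put $X=2+\lambda^\kappa/\chi$ and $w=\lceil2X^{1/6}/\rho\rceil$. Then $m\le1+6\lambda/\log X$ and
\[
(2w+1)^3\chi\le C\chi X^{1/2}\le C'\frac{\chi X}{\log^\kappa X}
\le C'\Big(2\chi+\frac{\lambda^\kappa}{\log^\kappa X}\Big).
\]
This proves (A) and the storage bound.

\emph{Step 4: the cost.} Let $T(x)=\sum_\gamma T^{(\gamma)}x^\gamma/\gamma!$ have degree less than $m$, and let $c$ be a finitely supported function. Then
\[
\sum_yc(y)T(x-y)=\sum_\gamma\frac{x^\gamma}{\gamma!}\sum_\delta T^{(\gamma+\delta)}\sum_yc(y)\frac{(-y)^\delta}{\delta!}.
\]
Given the moments of $c$ of degree less than $m$, this is a discrete convolution of $m\times m\times m$ arrays. By the discrete Fourier transform it costs $O(m^4)$. The same bound holds for translating a polynomial or an array of moments, and for averaging a polynomial with $\mu$.

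By \eqref{eq:ab}, the moments of $\beta_t$ follow from those of $\beta_{t-1}$ in $O(\chi m^4+\nu m^3)$ operations. All columns \eqref{eq:U} of one level then cost $O(w^3\chi m^4)$, and their products with the matrices $A_t(\tau)$ cost $O(w^3\nu m^3)$. The blocks of $\widetilde A_t(\sigma)$ given by \eqref{eq:near} are copies of the $A_t(\tau)$; we store them as sparse matrices, at cost $O(w^3\nu)$.

It remains to form the matrix of the translation in $\cP$. For $\kappa=3$ its $O(m^6)$ entries are given by the binomial formula. For $\kappa=2$ we translate $m^2$ basis polynomials, again at cost $O(m^6)$. The total per level is $O(w^3\nu m^4+m^6)$. Since $w^3=O(\lambda^{3/2})$ and $m=O(\lambda)$, assertion (B) follows.
\end{proof}

The perfect lattice, with unit charges at all sites, has $\chi=1$. Its potential is thus computed in $O(\lambda^6\log N)$ operations, with ranks $O((\lambda/\log\lambda)^\kappa)$.

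\begin{remark}\label{rem:data}
For the kernels in Lemma \ref{lem:taylor}(a), the polynomial $T_x$ is obtained in $O(m^4)$ operations by substituting a quadratic polynomial into a univariate series with Horner's rule. This is within the bound (B). The values $\overline G(e)$ are explicit for collocation. For cell averages they are $O(\lambda^{3/2})$ integrals independent of the charges.
\end{remark}

\begin{remark}\label{rem:offgrid}
The proof uses only that $\mu$ is a probability measure on $[-1,1]^3$ with known moments and finite $\overline G$. Charges displaced from the grid nodes by a common fraction of a grid cell are therefore treated by translating $\mu$, with no additional error. A fixed number of different displacements is handled by adding the resulting tensors.
\end{remark}

\section{Potential sums on defected and non-rectangular lattices}\label{sec:def}

\subsection{Problem setting}\label{ssec:setting}

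Fix integers $d,A,F\ge1$. A function $z:I_\ell\to\R$ is called \emph{faceted} if
\begin{equation}\label{eq:facet}
z(k)=\varphi\big(k\bmod d,\ \mathbf 1[a_1\cdot k\ge c_1],\dots,\mathbf 1[a_F\cdot k\ge c_F]\big).
\end{equation}
Here the normals $a_f\in\Z^3$ have $\ell^1$-norm at most $A$. The integers $c_f$ are arbitrary, and so is the function $\varphi$, which is given by a table. This class contains rectangular blocks with any side lengths, $L$- and $O$-shaped bodies, and convex or non-convex polyhedra with such normals. Inclusions and periodic arrays of vacancies may be added to any of them.

We consider charge tensors that are sums of $M_0$ faceted sublattices and $S$ point defects. A faceted sublattice has the charges $z(k)$ at the nodes $nk+o$, with its own function $z$ and offset $o\in\{0,\dots,n-1\}^3$. A point defect is an arbitrary charge at an arbitrary node, which models a vacancy, an impurity or an interstitial atom. Offsets that are not grid nodes, as in hexagonal structures, are covered by Remark \ref{rem:offgrid}.

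\subsection{Summation over faceted lattices with defects}

\begin{lemma}\label{lem:facet}
Put $\chi_*=(d(2A+2)F)^3$. A tensor $\bQ$ as in \S\ref{ssec:setting} has a QTT representation with ranks at most $\chi=M_0\chi_*+S$ and at most $8\chi$ nonzero entries per core. It is computed in $O((M_0F\chi_*^2+S)\log N)$ operations.
\end{lemma}
\begin{proof}
Consider one function \eqref{eq:facet}. For $0\le t\le\ell$ and $b\in I_{\ell-t}$ put $u_f=a_f\cdot b-\lfloor c_f/2^t\rfloor$. The signature of $b$ consists of $b\bmod d$ and of the numbers $u_f$ clipped to $[-A-1,A+1]$. For $y\in I_t$,
\[
a_f\cdot(2^tb+y)-c_f=2^tu_f+\big(a_f\cdot y-(c_f\bmod2^t)\big),
\]
and the last bracket is less than $(A+1)2^t$ in modulus. Hence the signature determines the function $y\mapsto z(2^tb+y)$.

The clipped values depend only on the position of $b$ relative to the $(2A+2)F$ planes $u_f=j+1/2$, $-A-1\le j\le A$. These planes contain no integer point and cut $\R^3$ into at most $((2A+2)F)^3$ regions. So there are at most $\chi_*$ signatures on each level.

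Let $\mathcal R_\ell=\{0\}$, and let $\mathcal R_{t-1}$ contain one representative of each signature occurring among the blocks $2b+\sigma$, $b\in\mathcal R_t$. In the row $b\in\mathcal R_t$ of $A_t(\sigma)$ place a single $1$, in the column of the representative of $2b+\sigma$. Finally, multiply $A_1(\sigma)$ by the column $(z(b))_{b\in\mathcal R_0}$. By induction on $t$, the entry $b$ of $A_t(\sigma_t)\cdots A_1(\sigma_1)$ equals $z(2^tb+y)$, where $y$ has the digits $\sigma_t,\dots,\sigma_1$. This represents $z$ at cost $O(F\chi_*^2)$ per level.

To pass to the fine grid, append $\log n$ scalar cores that test the digits of the offset. A point defect has rank one. Adding all terms by block-diagonal concatenation of the cores completes the proof.
\end{proof}

\begin{theorem}\label{thm:facet}
Assume (H), and let $\bQ$ consist of $M_0$ faceted sublattices and $S$ point defects. Then a QTT tensor $\tV$ with $\|\bV-\tV\|_\infty\le\eps$ is computed in
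\[
O\big((1+S)\lambda^6\log N\big)
\]
operations. Its ranks are $O(S+\lambda^\kappa)$, and $O((\lambda/\log\lambda)^\kappa)$ if $S=0$. The constants depend only on $\rho,M_0,d,A,F$.
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:main} to the representation in Lemma \ref{lem:facet}.
\end{proof}

\subsection{Lower bounds on the tensor ranks}\label{ssec:lower}

From now on $B=I$ and $p(r)=1/r$. Dividing $G$, $M$ and $\eps$ by $n$ leaves $\lambda$ unchanged, so we may assume
\[
G(x)=1/\|x\|,\qquad M=2,\qquad\rho=1/9,\qquad\eps=4Z\,2^{-\lambda}.
\]
Let $r_\eps(\bV)$ be the least value of $\chi(\tV)$ subject to $\|\bV-\tV\|_\infty\le\eps$. We call $\bQ\neq0$ an \emph{integer crystal} if its entries are integers and vanish outside the lattice sites. No other structure is assumed.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C_0>0$ with the following properties.

(a) Let $\bQ$ be an integer crystal, $\lambda\ge12\log(2Z)$ and $n\ge4\lambda^2$. If $\|\bV-\tV\|_\infty\le\eps$, then $\chi(\tV)\ge\chi(\bQ)/2$, and each Tucker rank of $\tV$ is at least half of the corresponding rank of $\bQ$.

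(b) Let $\bQ$ be an integer crystal, $\lambda\ge C_0\log(2Z)$ and $n\ge\lambda^{C_0}$. Then
\[
r_\eps(\bV)\ge c\Big(\chi(\bQ)+\frac{\lambda^2}{\log^2\lambda}\Big).
\]

(c) For every integer $\chi\ge1$ and every $\lambda\ge C_0\log(2\chi)$ there are a grid and a tensor $\bQ$ of at most $\chi$ unit charges, hence with $\chi(\bQ)\le\chi$, such that $r_\eps(\bV)\ge c\,\Phi_2(\chi,\lambda)$.
\end{theorem}

The far-field term comes from the next lemma, in which $C_1\ge1$ is the constant of Lemma \ref{lem:app}.

\begin{lemma}\label{lem:isolated}
There is an absolute constant $C_2\ge8$ with the following property. Let $s\ge1$ be a power of two, $K\ge2$ an integer and $P=sK$. Let $H$ be the least power of two with $H\ge C_1P^2$. Assume
\[
Z\le K^P,\qquad\lambda\ge C_2P\log K,\qquad n\ge HK^{C_2}.
\]
Suppose that $\bQ$ has charges of modulus at least $1$ at the nodes
\[
j_\omega=nk_\omega+(H/s)(\omega,0),\qquad\omega\in\{0,\dots,s-1\}^2,
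\]
for some $k_\omega\in I_\ell$, and that $|j-j_\omega|\ge n/2$ for every charged node $j\ne j_\omega$. Then $r_\eps(\bV)\ge P^2/2$.
\end{lemma}
\begin{proof}
Put $t=\log H$. For each $\omega$ and each $v\in\{1,\dots,K\}^2$ take the block of level $t$ with the corner $nk_\omega+H(v,30K)$. It lies in $I_J$, since $31KH\le n/4$. We label it by $\eta=v-\omega/s$. The labels run exactly once through the set $Y=\{1/s,2/s,\dots,K\}^2$ of $P^2$ points.

At the local index $y\in I_t$ of this block, the charge at $j_\omega$ contributes
\[
q(j_\omega)H^{-1}\Gamma(\eta,y),\qquad
\Gamma(\eta,y)=\int\frac{d\mu(\xi)}{\|(y+\xi)/H+(\eta,30K)\|}.
\]
All other charges are at distance at least $n/4$ from the corner, in the maximum norm. Apply Lemma \ref{lem:taylor}(b) to them with $m=\lfloor P/2\rfloor\ge P/3$ and $\theta=36H/n\le K^{6-C_2}$. Their total contribution equals a polynomial $\pi_\eta(y)$ from $\cP$, up to an error of at most $4ZK^{-(C_2-6)P/3}$. The matrix $[\pi_\eta(y)]$ has rank at most $m^2\le P^2/4$.

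Suppose that $\|\bV-\tV\|_\infty\le\eps$ and $\chi(\tV)<P^2/2$. Take the rows of the unfolding of $\tV$ that belong to the chosen blocks, subtract $\pi_\eta$, and divide by $q(j_\omega)$. The resulting $P^2$ rows are linearly dependent. Let $(c_\eta)$ be a relation between them with $\sum c_\eta^2=1$, so that $\sum|c_\eta|\le P$. Lemma \ref{lem:app} gives
\[
K^{-C_1P}\le\max_y\Big|\sum_\eta c_\eta\Gamma(\eta,y)\Big|
\le4HPK^P\big(K^{-C_2P}+K^{-(C_2-6)P/3}\big).
\]
Since $H\le2C_1P^2$ and $K\ge2$, this is impossible for a sufficiently large absolute constant $C_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) We recover the charges $z(k)=q(nk)$ by a finite difference inside each unit cell. Put $m=\lfloor\lambda/2\rfloor$, so that $4m^2\le n/4$, and
\[
(\Delta f)(i)=\sum_{u=0}^m(-1)^u\binom mu f\big(i+(4mu,0,0)\big).
\]
For $x_1>0$ we have $G(x)=\int_0^\infty e^{-vx_1}J_0\big(v(x_2^2+x_3^2)^{1/2}\big)\,dv$, where the Bessel function satisfies $|J_0|\le1$. Insert this into the terms with $u\ge1$ of the number $g=(\Delta\overline G)(0)$. We get
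\[
|g-\overline G(0)|\le\int_0^\infty\big(1-(1-e^{-4mv})^m\big)\,dv\le\int_0^\infty me^{-4mv}\,dv=\frac14 .
\]
As $\overline G(0)\ge1/\sqrt3$, it follows that $g\ge1/4$.

For $k\in\Z^3\setminus\{0\}$, $0\le v\le4m^2$ and $\xi\in[0,1]^3$, the point $nk+(v,0,0)+\xi$ has norm at least $n/2$. The Legendre expansion gives $|\partial_1^mG(x)|\le m!\,\|x\|^{-m-1}$. Therefore
\[
|(\Delta\overline G)(nk)|\le(4m)^m\,m!\,(2/n)^{m+1}\le(8m^2/n)^m\le2^{-m}.
\]
Hence the tensor $\widetilde z(k)=g^{-1}(\Delta\widetilde V)(nk)$, $k\in I_\ell$, satisfies
\begin{equation}\label{eq:recover}
\|z-\widetilde z\|_\infty\le4(Z2^{-m}+2^m\eps)\le24Z\,2^{-\lambda/2}\le\frac1{2Z^2}.
\end{equation}

The tensor $\widetilde z$ is obtained from $\tV$ by a linear map in each of the three modes, so its Tucker ranks do not exceed those of $\tV$. These maps combine only entries from the same unit cell. The unfolding of $\widetilde z$ of level $t$ is thus the unfolding of $\tV$ of level $t+\log n$ multiplied on the right by a matrix, and $\chi(\widetilde z)\le\chi(\tV)$. Moreover, $z$ and $\bQ$ have the same Tucker ranks, and $\chi(z)=\chi(\bQ)$.

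It remains to compare an unfolding of $z$, of either kind, with that of $\widetilde z$. Let their ranks be $R$ and $r$. Choose a nonsingular $R\times R$ submatrix $E$ of the first. Its entries are integers, so $|\det E|\ge1$, $R\le Z$ and $\|E\|_2\le Z$. By \eqref{eq:recover}, all but $r$ singular values of $E$ are at most $R/(2Z^2)\le1/(2Z)$. If $r<R/2$, then $|\det E|\le Z^r(2Z)^{r-R}<1$, a contradiction.

\emph{Choice of parameters for (b) and (c).} Let $s$ be a power of two with $\lambda\ge2C_2s$. Let $K\ge2$ be the largest integer with $C_2sK\log K\le\lambda$, and put $P=sK$. Since $(K+1)\log(K+1)\le3K\log K$ and $K\le\lambda/s$, we have
\begin{equation}\label{eq:P}
P\log K\ge\frac{\lambda}{3C_2},\qquad\frac{\lambda}{3C_2\log(\lambda/s)}\le P\le\lambda .
\end{equation}
If $C_0$ is large enough and $\lambda\ge C_0\log(2Z)$, then $Z\le K^P$ and $HK^{C_2}\le2C_1\lambda^{2+C_2}\le\lambda^{C_0}$. The numerical assumptions of Lemma \ref{lem:isolated} then hold for all $n\ge\lambda^{C_0}$.

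(b) Apply Lemma \ref{lem:isolated} with $s=1$ to any charged site. By \eqref{eq:P}, $r_\eps(\bV)\ge c\lambda^2/\log^2\lambda$. Combine this with (a).

(c) Let $s$ be the largest power of two with $s^2\le\chi$, and take $n\ge\lambda^{C_0}$. If $\lambda\ge2C_2s$, choose $L$ with $L^3\ge s^2$ and place unit charges at the nodes $j_\omega$, with distinct $k_\omega$. Lemma \ref{lem:isolated} gives $r_\eps(\bV)\ge P^2/2$. The claim follows from $P^2\ge4s^2>\chi$, from \eqref{eq:P}, and from $\lambda/s\le2\lambda/\sqrt\chi\le2+\lambda^2/\chi$.

If $\lambda<2C_2s$, then $\Phi_2(\chi,\lambda)\le(1+4C_2^2)\chi$. Take $L=4^t$ with $t\ge1$ and $8^t\ge\chi$, and place unit charges at the sites $k=2^ty+y$ for $\chi$ distinct $y\in I_t$. The unfolding of $z$ of level $t$ contains the identity matrix of order $\chi$, and (a) applies.
\end{proof}

\begin{corollary}\label{cor:sharp}
(a) Under the assumptions of Theorem \ref{thm:lower}(b), suppose that $\chi(\bQ)\le\lambda^{3/2}$ or $\chi(\bQ)\ge\lambda^2$. Then $r_\eps(\bV)$ equals $\Phi_2(\chi(\bQ),\lambda)$ up to absolute constant factors. In particular, for the perfect lattice it is of the exact order $(\lambda/\log\lambda)^2$.

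(b) Place unit charges at the sites with $k_1+k_2+k_3<L$, and let $\lambda=12\log(2L^3)$ and $n\ge4\lambda^2$. Then every tensor within $\eps$ of $\bV$ in the maximum norm has Tucker ranks and canonical rank at least $L/2$, whereas $r_\eps(\bV)=O(\log^2L)$.
\end{corollary}
\begin{proof}
(a) In the first case $\log(2+\lambda^2/\chi(\bQ))\ge\frac12\log\lambda$, and in the second $\Phi_2\le2\chi(\bQ)$. So the bounds of Theorems \ref{thm:main} and \ref{thm:lower}(b) agree.

(b) The slice $k_3=0$ of $z$ is a nonsingular anti-triangular matrix. By symmetry all Tucker ranks of $z$ equal $L$. Apply Theorem \ref{thm:lower}(a), and recall that the canonical rank bounds the Tucker ranks from above. The QTT estimate follows from Theorem \ref{thm:facet}.
\end{proof}

\begin{remark}
The bound on the normals in \eqref{eq:facet} cannot be dropped. Let $a=2^t$, $L=a^2$ and $z(k)=\mathbf 1[ak_1+k_2\ge a(a-1)]$. In the unfolding of level $t$, the rows $(0,b_2,0)$ and the columns $(y_1,0,0)$ form the nonsingular matrix with entries $\mathbf 1[y_1+b_2\ge a-1]$. Under the assumptions of Theorem \ref{thm:lower}(a), this single facet forces $r_\eps(\bV)\ge\sqrt L/2$.
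\end{remark}

\section{Conclusions}

For kernels satisfying (H), the QTT rank of a lattice sum is bounded by a multiple of the rank of the charges plus a term depending only on the accuracy parameter $\lambda$. The cores can be assembled directly from those of the charge tensor. For faceted crystals with bounded parameters, the cost is polylogarithmic in the lattice and grid sizes and linear in the number of point defects. For the Newton kernel, in the regime of \S\ref{ssec:lower}, the rank bound is of optimal order in the worst case and for the perfect lattice.

The results are asymptotic and refer to exact arithmetic; we have not tested from which lattice size the scheme is faster in practice. The grid has to follow the lattice vectors. Curved boundaries and non-equidistant lattices are covered by Theorem \ref{thm:main} only through the rank of their charge tensor, which may be large. The QTT lower bounds concern the ordering of digits fixed in \S\ref{ssec:grid}.

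\section{Appendix: A lower bound for sums of Newton kernels}

The first step of the proof below is the Fourier argument used for radial interpolation matrices, cf.\ \cite{NW}. The second step transfers the estimate to a small cube.

\begin{lemma}\label{lem:app}
There is an absolute constant $C_1\ge1$ with the following property. Let $s\ge1$ and $K\ge2$ be integers, $P=sK$, $Y=\{1/s,2/s,\dots,K\}^2$ and $H=2^t\ge C_1P^2$. If $c_\eta\in\R$, $\sum_{\eta\in Y}c_\eta^2=1$ and
\[
u(x)=\sum_{\eta\in Y}\frac{c_\eta}{\|x+(\eta,30K)\|},
\]
then
\[
E:=\max_{y\in I_t}\Big|\int u\big((y+\xi)/H\big)\,d\mu(\xi)\Big|\ge K^{-C_1P}.
\]
\end{lemma}
\begin{proof}
For $x\in\R^2$ and $a>0$ we have
\[
(\|x\|^2+a^2)^{-1/2}=\frac1{2\pi}\int_{\R^2}\frac{e^{-a\|\zeta\|}}{\|\zeta\|}\,e^{\mathrm i\zeta\cdot x}\,d\zeta .
\]
On the square $[-\pi s,\pi s]^2$ the functions $e^{\mathrm i\zeta\cdot\eta}$, $\eta\in Y$, are orthogonal, and $\|\zeta\|\le5s$. Restricting the integral to this square gives
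\[
\sum_\eta c_\eta u(-\eta,0)=\frac1{2\pi}\int_{\R^2}\frac{e^{-30K\|\zeta\|}}{\|\zeta\|}
\Big|\sum_\eta c_\eta e^{\mathrm i\zeta\cdot\eta}\Big|^2d\zeta\ge\frac{2\pi s}{5}\,e^{-150P}.
\]
As $\sum|c_\eta|\le P$, some point $x^*=(-\eta,0)\in[-K,K]^3$ satisfies $|u(x^*)|\ge e^{-150P}/P$.

Let $T$ be the Taylor polynomial of $u$ at $0$ of degree less than $D=153P$. All singularities of $u$ have norm at least $30K$, so the Legendre expansion yields
\begin{equation}\label{eq:leg}
|u(x)-T(x)|\le P\Big(\frac{\|x\|}{30K}\Big)^D,\qquad\|x\|\le2K .
\end{equation}
Put $\Theta=\max_{[0,1]^3}|T|$. By Markov's inequality, each first partial derivative of $T$ is bounded by $2D^2\Theta$ on $[0,1]^3$. If $C_1\ge12\cdot153^2$, then $T$ varies by at most $6D^2\Theta/H\le\Theta/2$ on each cell $(y+[0,1]^3)/H$. We average over a cell in which $|T|$ attains its maximum and use \eqref{eq:leg}. This gives
\[
\Theta\le2E+2P(15K)^{-D}.
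\]

Now restrict $T$ to the line through $x^*$ and the center of $[0,1]^3$. Parametrize it so that $[-1,1]$ corresponds to its intersection with the cube. The parameter of $x^*$ is at most $2K+1$ in modulus. The extremal property of the Chebyshev polynomials gives $|T(x^*)|\le(4K+2)^D\Theta\le(5K)^D\Theta$. Using \eqref{eq:leg} once more, we obtain
\[
\frac{e^{-150P}}{P}\le2(5K)^DE+2P\,3^{-D}+P\,15^{-D}\le2(5K)^DE+3Pe^{-153P}.
\]
Since $6P^2\le e^{3P}$, the last term is at most half of the left-hand side. Hence $E\ge e^{-150P}(5K)^{-153P}/(4P)$, which is at least $K^{-C_1P}$ for a sufficiently large absolute constant $C_1$.
\end{proof}

\end{document}
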